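\documentclass[11pt]{amsart}

\title[Patterns of random matrices of given rank]{On the pattern of the entries of a random square matrix of given rank over a finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm,bbm,geometry,hyperref,enumitem}
\setlist[enumerate]{label=(\roman*),itemsep=0.3em,topsep=0.3em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\pt}{pt}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Spec}{Spec}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\B}{\mathbf{B}}
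\newcommand{\TV}{d_{\mathrm{TV}}}
\allowdisplaybreaks

\begin{document}

\begin{abstract}
Let $\A$ be a nonempty proper subset of a finite field $\F_q$, and let $\M$ be uniformly distributed among the $n\times n$ matrices of rank $r$ over $\F_q$. The pattern of $\M$ is the $0$--$1$ matrix that marks the entries lying in $\A$. We find an explicit constant $\rho_\A(q)$ such that, if $q,\A$ are fixed, $n\to+\infty$, and $r/n\to\rho$, then the total variation distance between the pattern of $\M$ and that of an unrestricted uniform matrix tends to $1$ for $\rho<\rho_\A(q)$ and to $0$ for $\rho>\rho_\A(q)$. The constant is a maximum over the subfields of $\F_q$, and it can differ for sets of the same size.
\end{abstract}

\maketitle

\section{Introduction}

Let $\F_q$ be a field with $q=p^e$ elements, where $p$ is prime, and let $\A$ be a nonempty proper subset of $\F_q$. The \emph{pattern} $\pt(\M)$ of a matrix $\M$ over $\F_q$ is obtained by writing $1$ in place of each entry that lies in $\A$, and $0$ in place of the others. The pattern of a uniformly random $n\times n$ matrix, which we call $\B$, has independent Bernoulli entries of mean $|\A|/q$.

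Suppose instead that $\M$ is uniformly random among the matrices of rank $r$. Migler, Morrison, and Ogle~\cite{MMO} computed its average number of nonzero entries. Sanna~\cite{San23,San24} obtained a central limit theorem for the number of ones of $\pt(\M)$ when $r$ is fixed, and asked about growing $r$. Chan and Xiong~\cite{CX} treated several ranges of $r$. For square matrices, their theorem shows that the number of ones obeys the same limit law for $\pt(\M)$ as for $\B$, provided that $q^r/n$ and $n-r$ tend to infinity. Hence, a rank slightly above $\log_q n$ already makes this statistic behave as if the entries were independent.

We determine how far this can be pushed, by finding the rank from which \emph{every} statistic of the pattern behaves as if the entries were independent. This amounts to counting rank-$r$ matrices with each of the $n^2$ entries confined to a prescribed set. Counts of this kind, with intervals of a prime field, were obtained by Ahmadi and Shparlinski~\cite{AS} for fixed $n$ and large $q$, and by Gorodetsky~\cite{Gor} for invertible matrices of growing size. Here $q$ is fixed, and both the rank and the corank can be proportional to $n$. An analogous question for real inner products was settled by Bubeck, Ding, Eldan, and R\'acz~\cite{BDER}.

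Take logarithms, entropy $H$, and mutual information $I$ in base $p$. For $k\mid e$, let $\Tr_k$ be the trace from $\F_q$ to $\F_{p^k}$. With $u$ uniform in $\F_q$ and $a\in\F_q^*$, put
\begin{equation*}
h:=H\big(\pt(u)\big),\qquad h_{k,a}:=I\big(\pt(u);\Tr_k(au)\big),
\end{equation*}
and
\begin{equation*}
\rho_\A(q):=\max_{k\mid e,\ a\in\F_q^*}\ \frac ke\left(1-\sqrt{1-\frac{h_{k,a}}k}\right).
\end{equation*}
Since $h_{k,a}\le h_{e,a}=h\le1$, we have $h/(2e)<\rho_\A(q)\le h/e$.

\begin{theorem}\label{thm:main}
Fix $q$ and a nonempty set $\A\subsetneq\F_q$. Let $\M$ be uniformly distributed among the $n\times n$ matrices of rank $r$ over $\F_q$, where $n\to+\infty$ and $r/n\to\rho$.
\begin{enumerate}
\item If $\rho<\rho_\A(q)$, then $\TV(\pt(\M),\B)\to1$.
\item If $\rho>\rho_\A(q)$, then $\TV(\pt(\M),\B)\to0$.
\end{enumerate}
\end{theorem}

The proper subfields do matter. For instance, let $q=8$ and $g\in\F_8\setminus\F_2$. If $\A$ is the kernel of $\Tr_1$, then $h_{1,1}=1$ and $\rho_\A(8)=1/3$. If $\A=\{0,1,g,g^2\}$, then no nonzero $\F_2$-linear form is constant on $\A$, which gives $h_{1,a}<0.19$ for all $a$, and $\rho_\A(8)=1-\sqrt{2/3}=0.183\ldots$. Both sets have four elements and contain $0$, so the means and variances of~\cite{CX,San24} are identical for them.

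On the other hand, the formula simplifies for sets with enough symmetry.

\begin{corollary}\label{cor:minrank}
Fix $q$ and $\A$ as above, and suppose that $g\A=\A$ for some $g\neq0$ with $\F_q=\F_p(g)$. Then $\rho_\A(q)=1-\sqrt{1-h/e}$. Moreover, the least rank of a matrix over $\F_q$ with pattern $\B$, divided by $n$, converges in probability to $\rho_\A(q)$.
\end{corollary}

This applies to every $\A$ when $q$ is prime. It also applies to $\A=\{0\}$ for every $q$, in which case the threshold is $1-\sqrt{(1-1/q)\log_q(q-1)}$.

We now describe the proof. Part (i) comes from counting the possible traces of $a\M$. For $\rho>h/e$, part (ii) can be proved one column at a time, by the standard argument behind the leftover hash lemma~\cite{ILL} and channel resolvability~\cite{HV}. For $\rho<h/e$, the column space has too few vectors to imitate even one column of $\B$, and a different method is needed. We replace $\M$ by a product $\X\Y$, as in~\cite{San24}, and draw a second factorization $\X'\Y'$ with the same pattern (the two-replica device of statistical physics). The main step shows that $I(\X;\X')=o(n^2)$. It uses the polynomial Freiman--Ruzsa theorem~\cite{GGMT}, through the approximate duality of Ben-Sasson and Zewi~\cite{BZ}, to attribute the dependence between the two factorizations to a random $\F_p$-subspace. The subfields appear when we count the possibilities for this subspace. A truncated second moment then turns the entropy bound into convergence in total variation.

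\section{General notations and definitions}

We write $[n]:=\{1,\dots,n\}$ and $x_{<i}:=(x_1,\dots,x_{i-1})$. The symbols $\mathbbm{1}[\cdot]$, $D(\cdot\|\cdot)$, and $\TV$ stand for the indicator, the relative entropy, and the total variation distance. Implied constants may depend on $q,\A,\rho$. Subspaces and dimensions are over $\F_p$, unless another field is named. We fix a nontrivial additive character $\psi$ of $\F_p$.

We apply $\pt$ and $\Tr_k$ entrywise to vectors and matrices. For a $0$--$1$ array $b$, let $\beta(b)$ be its probability when the entries are independent Bernoulli variables of mean $|\A|/q$. Given a constant $h'>h$, we call $b\in\{0,1\}^n$ \emph{typical} if $\beta(b)\ge p^{-h'n}$. By Hoeffding's inequality, the remaining vectors have exponentially small total $\beta$-probability.

Let $V:=\F_q^r\times\F_q^r$ and $N:=\dim V=2er$. The ring $\R:=\F_q\times\F_q$ acts on $V$ componentwise. For $v=(v_1,v_2)$ and $w=(w_1,w_2)$ in $V$, put
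\begin{equation*}
v*w:=(v_1\cdot w_1,\,v_2\cdot w_2)\in\R,\qquad \langle v,w\rangle:=\Tr_1(v_1\cdot w_1+v_2\cdot w_2).
\end{equation*}
For $F\colon\R\to\mathbb{R}$, let $\widehat F(a,a'):=q^{-2}\sum_{u,u'}F(u,u')\overline{\psi}(\Tr_1(au+a'u'))$, so that
\begin{equation}\label{equ:fourier}
F(v*w)=\sum_{c\in\R}\widehat F(c)\,\psi(\langle cv,w\rangle).
\end{equation}
For a subspace $U\subseteq V$ and a set $L\subseteq\R$, define the subspace
\begin{equation*}
U_L:=\{v\in V: cv\in U\text{ for all }c\in L\}.
\end{equation*}

\section{Preliminaries on entropy and large Fourier coefficients}

\subsection{Two standard tools}

\begin{lemma}\label{lem:gibbs}
Let $P,P'$ be probability distributions on a finite set.
\begin{enumerate}
\item If $F\ge0$ is positive on the support of $P$, then $\E_P[\log F]\le D(P\|P')+\log\E_{P'}[F]$.
\item If $P'(E)\le\delta$, where $0<\delta<1$, then $P(E)\le(D(P\|P')+1)/\log(1/\delta)$.
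\end{enumerate}
\end{lemma}
\begin{proof}
Jensen's inequality for $\E_P[\log(FP'/P)]$ gives (i). For (ii), take $F=1/\delta$ on $E$ and $F=1$ elsewhere.
\end{proof}

\begin{lemma}\label{lem:pfr}
There is a constant $C=C(p)\ge1$ with the following property. Let $\Lambda\ge2$, and let $S$ be a nonempty subset of a finite $\F_p$-space in which $v_1-v_2=v_3-v_4$ has at least $|S|^3/\Lambda$ solutions. Then some coset of a subspace $W$ with $|W|\le|S|$ contains at least $\Lambda^{-C}|S|$ elements of $S$.
\end{lemma}
\begin{proof}
The Balog--Szemer\'edi--Gowers theorem~\cite[Section~2.5]{TV} gives $S'\subseteq S$ with $|S'|\ge\Lambda^{-O(1)}|S|$ and $|S'+S'|\le\Lambda^{O(1)}|S'|$. By~\cite[Theorem~1.1]{GGMT}, such a set is covered by $\Lambda^{O(1)}$ cosets of a subspace of size at most $|S'|$.
\end{proof}

\subsection{Approximate duality}

The next lemma is a form of approximate duality. Its proof follows Ben-Sasson and Zewi~\cite{BZ} and Ben-Sasson, Lovett, and Zewi~\cite[Section~2]{BLZ}; see also~\cite{BDL}.

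\begin{lemma}\label{lem:duality}
For all $\varepsilon,\delta\in(0,1)$ there is $\varepsilon'>0$ such that the following holds for large $N$. Let $z$ be a random linear form on a space of dimension at most $N$, and assume that $\varphi(v):=\E[\psi(z(v))]\ge0$ for all $v$. Then there are a subspace $W$ with $|W|\ge p^{-\delta N}|\{v:\varphi(v)\ge\varepsilon\}|$, and a set $\Gamma$ of at most $p^{\delta N}$ linear forms on $W$, such that $\PP[z|_W\in\Gamma]\ge\varepsilon'$.
\end{lemma}
\begin{proof}
Put $\varepsilon_0:=\varepsilon$, $\varepsilon_{j+1}:=\varepsilon_j^2/2$, $S_j:=\{v:\varphi(v)\ge\varepsilon_j\}$, and $\delta_0:=\delta/(2C)$. As $1\le|S_j|\le p^N$, some $j\le1/\delta_0$ satisfies $|S_{j+1}|\le p^{\delta_0N}|S_j|$. We have
\begin{equation*}
\frac1{|S_j|^2}\sum_{v,v'\in S_j}\varphi(v-v')=\E\,\Big|\frac1{|S_j|}\sum_{v\in S_j}\psi(z(v))\Big|^2\ge\varepsilon_j^2=2\varepsilon_{j+1}.
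\end{equation*}
Thus $v-v'\in S_{j+1}$ for at least $\varepsilon_{j+1}|S_j|^2$ pairs. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:pfr} applies to $S_j$ with $\Lambda=p^{\delta_0N}/\varepsilon_{j+1}^2$. It yields $W$ and $S'\subseteq S_j\cap(v_0+W)$ with $\Lambda^{-C}|S_j|\le|S'|\le|W|\le|S_j|$.

Let $\Gamma$ consist of the forms $\zeta$ on $W$ for which the mean of $\psi(\zeta(v-v_0))$ over $v\in S'$ has modulus at least $\varepsilon_j/2$. For $\zeta=z|_W$ this modulus has expectation at least $\varepsilon_j$, so $\PP[z|_W\in\Gamma]\ge\varepsilon_j/2$. Parseval's identity gives $|\Gamma|\le4\varepsilon_j^{-2}|W|/|S'|\le4\varepsilon_j^{-2}\Lambda^C$. Since $\Lambda^C=O_{\varepsilon,\delta}(p^{\delta N/2})$, the lemma follows.
\end{proof}

\subsection{Choice of a random subspace}\label{sec:subspace}

Let $x=(x_1,\dots,x_n)\in V^n$ and $y\in V$ be random, with any joint law, and let $U\subseteq V$ be a subspace that is a function of $(x,y)$. Let $T:=y+U^\perp$, and note that the coset $T$ determines $U$. Given $\varepsilon\in(0,1)$, put
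\begin{equation*}
\varphi_i(v):=\E\big[\psi(\langle v,y\rangle)\mid T,x_{<i}\big],\qquad
\mathcal{S}_i:=\big\{v\in V:\E\big[|\varphi_i(v)|^2\mid U,x_{<i}\big]\ge\varepsilon\big\}.
\end{equation*}
The set $\mathcal{S}_i$ contains $0$, is a union of cosets of $U$, and is determined by $(U,x_{<i})$.

\begin{lemma}\label{lem:regular}
For all $\varepsilon,\eta\in(0,1)$ there is $C_0=C_0(p,\varepsilon,\eta)$ such that, for large $N$, one can choose $U$ so that:
\begin{enumerate}
\item for each value of $x$, the subspace $U$ takes at most $C_0$ values;
\item $H(T\mid x)\le\eta N+C_0$;
\item $\PP\big[|\mathcal{S}_i|>p^{\eta N}|U|\big]\le\eta$ for every $i\in[n]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We start from $U=0$ and enlarge $U$ as long as (iii) fails. Suppose that it fails for $i$, and condition on a value of $(U,x_{<i})$ for which $|\mathcal{S}_i|>p^{\eta N}|U|$. Let $y^*$ be a conditionally independent copy of $y$ given $(T,x_{<i})$. Then $z:=\langle\cdot,y-y^*\rangle$ is a linear form on $V/U$, and $\E[\psi(z(v))]=\E[|\varphi_i(v)|^2]$. Lemma~\ref{lem:duality}, with $\delta=\eta^2/2$, gives a subspace $W=U^+/U$ of dimension at least $\eta N/2$, and a set $\Gamma$. For each value of $T$, replace $y^*$ by a fixed vector of $T$ that maximizes the conditional probability of $z|_W\in\Gamma$.

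Now remove the conditioning. Let $E$ be the event that $|\mathcal{S}_i|>p^{\eta N}|U|$ and $z|_W\in\Gamma$. It is determined by $(x,y)$, and $\PP[E]\ge\eta\varepsilon'$. Replace $U$ by $U^+$ on $E$. This at most doubles the number of values in (i), and it increases $\E[\dim U]$ by at least $\PP[E]\eta N/2$. The new coset $T$ is determined by $x$, the old coset, $\mathbbm{1}[E]$, and, if $E$ occurs, an element of $\Gamma$. Hence $H(T\mid x)$ increases by at most $1+\PP[E]\eta^2N/2$.

Since $\dim U\le N$, the probabilities $\PP[E]$ of all the steps add up to at most $2/\eta$. Therefore, there are at most $2/(\eta^2\varepsilon')$ steps, and (i)--(iii) hold at the end.
\end{proof}

\section{Further preliminaries}

\subsection{Matrices of given rank}

We shall use two familiar bounds. Over a field of $Q$ elements, a space of dimension $m$ has at most $4Q^{d(m-d)}$ subspaces of dimension $d$. Consequently, for $d\le n$, there are at most $4Q^{d(2n-d)}$ matrices of size $n\times n$ and rank at most $d$.

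Hereafter, $\X\in\F_q^{n\times r}$ and $\Y\in\F_q^{r\times n}$ are independent and uniform. The following is essentially~\cite[Lemma~4.2]{San24} and~\cite[Lemma~2]{CX}.

\begin{lemma}\label{lem:XY}
We have $\TV(\M,\X\Y)\le2q^{r-n}$.
\end{lemma}
\begin{proof}
Each factor has rank less than $r$ with probability at most $\sum_{i<r}q^{i-n}\le q^{r-n}$. Given that both have rank $r$, the product has rank $r$ and its law is invariant under row and column operations. Hence it is the law of $\M$.
\end{proof}

\subsection{Almost invariant subspaces}

\begin{lemma}\label{lem:count}
Let $1\in L\subseteq\R$, let $K$ be the subring generated by $L$, and let $\F_{p^k}$ be the smaller of the two coordinate projections of $K$. For $0\le s\le N$, the logarithm of the number of subspaces $U\subseteq V$ with $\dim U-\dim U_L=s$ is at most
\begin{equation*}
\max_{s\le w\le N}\left(\frac{w(N-w)}k+s(w-s)\right)+O(N).
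\end{equation*}
\end{lemma}
\begin{proof}
The finite reduced ring $K$ is a product of fields. So either it is a field, or it contains $(1,0)$ and is the product of its two projections. In both cases $V$ has at most $16(N+1)p^{w(N-w)/k}$ submodules over $K$ of codimension $w$.

Fix the largest submodule $U_0$ contained in $U$, and note that $U_0\subseteq U_L$. Pass to the quotient $V':=V/U_0$, of dimension $w$. It suffices to prove that, for each $d$, there are at most $p^{s(w-s)+O(N)}$ subspaces $U\subseteq V'$ that contain no nonzero submodule and satisfy $\dim U=d$ and $\dim U_L=d-s$.

We first claim that a single submodule $V_2\subseteq V'$ satisfies
\begin{equation}\label{equ:complement}
U\cap V_2=0\quad\text{and}\quad|V'/(U+V_2)|\le4q^2
\end{equation}
for a proportion at least $4^{-N}/(N+1)$ of these $U$. Write $V'$ as a direct sum of two vector spaces over the field factors of $K$, the second being zero if $K$ is a field. Choose $v_1,\dots,v_N$ independently, each by picking one of the two summands at random and then a uniform vector in it. Let $P_j:=Kv_1+\cdots+Kv_j$. Suppose that $U\cap P_j=0$ and that $U+P_j$ has index greater than $4q^2$. Then $U+P_j$ meets one of the summands in a subgroup of index greater than $2q$. So, with probability at least $1/4$, we have $v_{j+1}\ne0$ and $Kv_{j+1}\cap(U+P_j)=0$. In that case $P_{j+1}\ne P_j$ and $U\cap P_{j+1}=0$. Hence, for each $U$, one of $P_0,\dots,P_N$ satisfies~\eqref{equ:complement} with probability at least $4^{-N}$, and the claim follows by averaging.

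Fix $V_2$ and a complementary submodule $V_1$. If $U$ satisfies~\eqref{equ:complement}, let $W\supseteq W'$ be the projections of $U$ and $U_L$ to $V_1$. Then $U$ is the graph of a linear map $\tau\colon W\to V_2$, and
\begin{equation}\label{equ:commute}
cv\in W\quad\text{and}\quad\tau(cv)=c\,\tau(v)\qquad(c\in L,\ v\in W').
\end{equation}
The space $W'$ contains no nonzero submodule, because the graph of $\tau$ over it would be a submodule of $U$. Since $W$ has bounded codimension in $V_1$, there are at most $p^{s(d-s)+O(N)}$ choices for $(W,W')$.

For each choice that occurs, the maps $\tau$ satisfying~\eqref{equ:commute} form a linear space, whose dimension can be computed after extending scalars to $\overline{\F}_p$. There the action of $K$ is simultaneously diagonalizable. Distinct homomorphisms $K\to\overline{\F}_p$ differ on $L$, so they take distinct values at a suitable $\overline{\F}_p$-linear combination $\omega$ of the elements of $L$. Thus every eigenvector of $\omega$ is a common eigenvector of $K$. The linear conditions $Kv\subseteq W'$ have only the zero solution over $\F_p$, hence also over $\overline{\F}_p$. It follows that the extension of $W'$ contains no eigenvector of $\omega$.

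Take a basis of $V_2$ made of eigenvectors of $\omega$. By~\eqref{equ:commute}, the coordinate of $\tau$ along an eigenvector of eigenvalue $\vartheta$ vanishes on $(\omega-\vartheta)W'$. This subspace of $W$ has dimension $d-s$. Hence the space of maps $\tau$ has dimension at most $s\dim V_2\le s(w-d)$. Since $s(d-s)+s(w-d)=s(w-s)$, we are done.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Put $\lambda:=e\rho$. If $\lambda\le1$, then the two numbers
\begin{equation}\label{equ:sign}
\rho-\frac ke\left(1-\sqrt{1-\frac{h_{k,a}}k}\right)\qquad\text{and}\qquad2\lambda-\frac{\lambda^2}k-h_{k,a}
\end{equation}
have the same sign.

\subsection{The lower bound}

Suppose that $\rho<\rho_\A(q)$. If $\rho=0$, then $\pt(\M)$ takes $p^{o(n^2)}$ values, each having $\beta$-probability at most $(1-1/q)^{n^2}$, and (i) follows. So let $\rho>0$.

By~\eqref{equ:sign}, there are $k,a,\gamma$ with $2\lambda-\lambda^2/k<\gamma<h_{k,a}$. The matrix $\Tr_k(a\M)$ has rank at most $er/k$ over $\F_{p^k}$. Hence it lies in a fixed set $\mathcal{N}$ of at most $p^{(2\lambda-\lambda^2/k+o(1))n^2}$ matrices. For $u$ uniform in $\F_q$, put
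\begin{equation}\label{equ:conditional}
\beta_{k,a}(b\mid t):=\PP[\pt(u)=b\mid\Tr_k(au)=t].
\end{equation}
Let $\mathcal{E}$ be the set of $0$--$1$ matrices $(b_{ij})$ for which some $(t_{ij})\in\mathcal{N}$ satisfies
\begin{equation*}
\prod_{i,j}\frac{\beta_{k,a}(b_{ij}\mid t_{ij})}{\beta(b_{ij})}\ge p^{\gamma n^2}.
\end{equation*}
For $(b_{ij})=\B$ and fixed $(t_{ij})$, the product has mean $1$. Thus $\PP[\B\in\mathcal{E}]\le|\mathcal{N}|p^{-\gamma n^2}\to0$.

Now take $(b_{ij})=\pt(\X\Y)$ and $(t_{ij})=\Tr_k(a\X\Y)$. Each row of $\X\Y$ is within $q^{-r}$ of uniform in total variation, and for a uniform entry the logarithm of the corresponding factor has mean $h_{k,a}$. By Hoeffding's inequality, with probability tending to $1$, every row contributes at least $p^{\gamma n}$ to the product. Lemma~\ref{lem:XY} now gives $\PP[\pt(\M)\in\mathcal{E}]\to1$, which proves (i).

\subsection{The case $\lambda>h$}

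Fix $h'\in(h,\lambda)$. Let $P_t$ be the law of a matrix whose $n$ columns are drawn independently and uniformly from a uniformly random $t$-dimensional $\F_q$-subspace $W\subseteq\F_q^n$. We first show that its pattern is within $o(1)$ of $\B$ whenever $t/n\to\rho$.

Let $\pi_W$ be the law of the pattern of one column, given $W$. Two columns are linearly dependent with probability $O(q^{-t})$, and otherwise they form a uniformly random linearly independent pair. Therefore
\begin{equation*}
\E\sum_{b\text{ typical}}\frac{\pi_W(b)^2}{\beta(b)}\le1+O(q^{-n})+O(q^{-t}p^{h'n}).
\end{equation*}
Also, a single column is within $q^{-t}$ of uniform. Expanding the square, we find that the expectation of $\sum_{b\text{ typical}}(\pi_W(b)-\beta(b))^2/\beta(b)$ is exponentially small. By the Cauchy--Schwarz inequality, so is $\E[\TV(\pi_W,\beta)]$. Adding over the $n$ columns proves our assertion.

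M\"obius inversion in the lattice of $\F_q$-subspaces~\cite[Section~3.10]{Sta}, applied to the column space, expresses the law of $\M$ as $\sum_{j=0}^r\alpha_jP_{r-j}$, where
\begin{equation*}
\alpha_j:=(-1)^jq^{\binom j2-jn}\binom rj_{\!q}\ \prod_{i=0}^{r-1}(1-q^{i-n})^{-1}.
\end{equation*}
Comparing total masses gives $\sum_j\alpha_j=1$. Since $|\alpha_j|\le16q^{-j(j+1)/2}$, dominated convergence proves (ii) in this case.

\subsection{Setup for the remaining case}

From now on $\rho>\rho_\A(q)$ and $\lambda\le h$. Then $0<\lambda\le1$, $N/n\to2\lambda$, and~\eqref{equ:sign} gives
\begin{equation}\label{equ:hyp}
h_{k,a}<2\lambda-\lambda^2/k\qquad\text{for all $k\mid e$ and $a\in\F_q^*$.}
\end{equation}
In particular, $h<2\lambda$ and $h_{1,a}<1$. Also $\rho<1$, because $\rho=1$ would force $e=h=h_{1,1}=1$. By Lemma~\ref{lem:XY}, we may work with $\X\Y$ in place of $\M$.

Define $f\colon\R\to\{0\}\cup[1,+\infty)$ by
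\begin{equation*}
f(u,u'):=\frac{\mathbbm{1}[\pt(u)=\pt(u')]}{\beta(\pt(u))}.
\end{equation*}
Then $\widehat f(a,a')=\sum_{b\in\{0,1\}}\beta(b)m_b(a)m_b(a')$, where $m_b(a)$ is the mean of $\overline\psi(\Tr_1(au))$ over the $u$ with $\pt(u)=b$. If $a\neq0$ and $|m_0(a)|=|m_1(a)|=1$, then $\pt(u)$ determines $\Tr_1(au)$, contrary to $h_{1,a}<1$. Hence there is $\theta\in(0,1)$ such that
\begin{equation}\label{equ:fhat}
\widehat f(0)=1,\qquad|\widehat f(c)|\le\theta\ \text{ if $c$ is a unit},\qquad\widehat f(c)=0\ \text{ otherwise.}
\end{equation}

Call a set $L\subseteq\R$ \emph{active} if it contains a unit. If $L$ is not active, put $f_L:=f$ and $h_L:=0$. If $L$ is active, fix a unit $c_0=(a,a')\in L$, and let $\F_{p^k}$ be the smaller projection of the ring generated by $c_0^{-1}L$. We assume that it is the first projection; otherwise, exchange the roles of the two coordinates. With the notation~\eqref{equ:conditional}, put
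\begin{equation*}
h_L:=h_{k,a},\qquad f_L(u,u'):=\frac{\mathbbm{1}[\pt(u)=\pt(u')]}{\beta_{k,a}(\pt(u')\mid\Tr_k(au))},
\end{equation*}
where the quotient is read as $1$ if the denominator vanishes.

\begin{lemma}\label{lem:test}
For every $L\subseteq\R$ we have $\widehat{f_L}(0)=1$, $|\widehat{f_L}|\le1$, and $\widehat{f_L}=0$ on $L\setminus\{0\}$. On the pairs with $\pt(u)=\pt(u')$, the function $\log f_L$ depends on only one of the two variables. As a function of that variable, it has values in $[0,e]$ and mean $h-h_L$ over $\F_q$.
\end{lemma}
\begin{proof}
For inactive $L$, use~\eqref{equ:fhat} and the definition of $h$. Let $L$ be active. For every $u'$, the nonnegative function $f_L(\cdot,u')$ has mean $1$ on each fibre of $u\mapsto\Tr_k(au)$. If $(c_1,c_2)\in L\cup\{0\}$, then $c_1\in a\F_{p^k}$, so $\Tr_1(c_1u)$ is constant on these fibres. Thus $f_L$ and the constant function $1$ have the same Fourier coefficient at $(c_1,c_2)$. Finally, if $\pt(u)=\pt(u')$, then $\log f_L(u,u')=-\log\beta_{k,a}(\pt(u)\mid\Tr_k(au))$, whose mean is $H(\pt(u)\mid\Tr_k(au))=h-h_L$.
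\end{proof}

For a subspace $U\subseteq V$, let $\kappa(U)$ be the logarithm of the number of subspaces $U'$ such that $\dim U'_L=\dim U_L$ for all $L\subseteq\R$. Given also $L_1,\dots,L_n\subseteq\R$, put
\begin{equation}\label{equ:GS}
G:=n\Big(\sum_{i=1}^nh_{L_i}-\dim U\Big),\qquad S:=\max\Big(0,\ \sum_{i=1}^n\codim U_{L_i}-\kappa(U)\Big).
\end{equation}
The next lemma is the only place where the full strength of~\eqref{equ:hyp} is used.

\begin{lemma}\label{lem:GS}
There is $\gamma_1\in(0,1)$ such that, for large $n$, we have $G\le(1-\gamma_1)S+2$ for all $U,L_1,\dots,L_n$.
\end{lemma}
\begin{proof}
Write $d:=\dim U$ and $\kappa:=\kappa(U)$. Since $U_{\{1\}}=U$, we have $\kappa\le d(N-d)+2$. We first prove that there is a constant $\gamma_0\in(0,1)$ such that, for large $n$ and every active $L$,
\begin{equation}\label{equ:single}
n(nh_L-d)\le n\codim U_L-\kappa-\gamma_0n^2.
\end{equation}
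Let $c_0$ and $k$ be as in the definition of $h_L$. We have $c_0U_L=U_{c_0^{-1}L}\subseteq U$, so $s:=d-\dim U_L\ge0$, and~\eqref{equ:single} reads $(h_L+\gamma_0)n^2\le nN+ns-\kappa$. For $k=1$, this follows from $\kappa\le N^2/4+2$ and~\eqref{equ:hyp}. For $k\ge2$, apply Lemma~\ref{lem:count} to $c_0^{-1}L$. By continuity and compactness, it suffices to check that
\begin{equation*}
h_L<2\lambda+\sigma-\frac{\tau(2\lambda-\tau)}k-\sigma(\tau-\sigma)\qquad(0\le\sigma\le\tau\le2\lambda).
\end{equation*}
If $\tau\le1$, the right-hand side is at least $2\lambda-\lambda^2/k$, and we use~\eqref{equ:hyp}. If $\tau>1$, then $\tau\le2\le k$ shows that it is at least
\begin{equation*}
\tau-\sigma(\tau-1-\sigma)\ge\tau-(\tau-1)^2/4>1\ge h_L.
\end{equation*}
This proves~\eqref{equ:single}.

Let $t$ be the number of indices $i$ with $L_i$ active. Then $G\le n(t-d)$, so we may assume that $t>d$. If $N-d\ge(1+\gamma_0/2)n$, then
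\begin{equation*}
S\ge t(N-d)-\kappa\ge(t-d)(N-d)-2\ge(1+\gamma_0/2)G-2,
\end{equation*}
which suffices. Otherwise, $\kappa/n-d\le\gamma_0t/2+2/n$. Dividing~\eqref{equ:single} by $n$ and adding over the active $L_i$, we get
\begin{equation*}
G\le S'+(n-t)(\kappa/n-d)-\gamma_0nt\le S'-\gamma_0nt/2+2,
\end{equation*}
where $S':=\sum_{L_i\text{ active}}\codim U_{L_i}-\kappa$. Since $S'\le tN\le3nt$ and $S'\le S$, we conclude that $G\le(1-\gamma_0/6)S+2$.
\end{proof}

\subsection{Two factorizations with the same pattern}\label{sec:coupling}

Let $(\X',\Y')$ be a conditionally independent copy of $(\X,\Y)$ given $\pt(\X\Y)$. Let $x_i\in V$ be the pair of the $i$th rows of $\X$ and $\X'$, and let $y_j\in V$ be the pair of the $j$th columns of $\Y$ and $\Y'$. Thus $x_i*y_j$ is the pair of the $(i,j)$ entries of $\X\Y$ and $\X'\Y'$. Put $x:=(x_1,\dots,x_n)$ and
\begin{equation*}
\Delta:=nN-H(x)=I(\X;\X').
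\end{equation*}

\begin{lemma}\label{lem:Delta}
We have $\Delta=o(n^2)$.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1)$, and choose $\varepsilon\in(0,1)$ with $\varepsilon^{1/4}\le\eta$ and $\log(1/\varepsilon)\ge1/\eta$. Below, $n$ is large in terms of $\eta$, and the constants in $O(\eta n)$ and $O(\eta n^2)$ do not depend on $\eta$. Apply Lemma~\ref{lem:regular} to $x$ and $y:=y_1$, keep the notation of Section~\ref{sec:subspace}, and put
\begin{equation*}
L_i:=\{c\in\R:cx_i\in\mathcal{S}_i\}.
\end{equation*}
This set is determined by $(U,x_{\le i})$. Define $G$ and $S$ by~\eqref{equ:GS}. We shall prove that
\begin{equation}\label{equ:sandwich}
\E[S]-O(\eta n^2)\le\Delta\le\E[G]+O(\eta n^2).
\end{equation}
Lemma~\ref{lem:GS} then gives $\gamma_1\Delta=O(\eta n^2)$, which proves the lemma since $\eta$ is arbitrary.

We begin with the lower bound. Let $\mathcal{J}$ be the set of the $i$ with $|\mathcal{S}_i|>p^{\eta N}|U|$, so that $\E|\mathcal{J}|\le\eta n$. Let $\xi$ record $\mathcal{J}$, the sets $L_1,\dots,L_n$, and the numbers $\dim U_L$ for $L\subseteq\R$. Then $H(\xi)=O(n)$, and $\xi$ determines $\kappa(U)$ and $S$. Given $\xi$, there are at most $p^{\kappa(U)}$ choices for $U$. Given also $U$ and $x_{<i}$, where $i\notin\mathcal{J}$, each of the cosets $cx_i+U$ with $c\in L_i$ has at most $p^{\eta N}$ possible values. Together these cosets determine $x_i+U_{L_i}$. Using also the trivial bound $p^{nN}$, we see that the logarithm of the number of $x$ compatible with $\xi$ is at most
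\begin{equation*}
nN-S+q^2\eta nN+N|\mathcal{J}|.
\end{equation*}
As $H(x)\le H(\xi)+H(x\mid\xi)$, the lower bound in~\eqref{equ:sandwich} follows.

For the upper bound we need two estimates. The first is
\begin{equation}\label{equ:est1}
\sum_{i=1}^n\E\big[\log f_{L_i}(x_i*y)\big]=nh-\sum_{i=1}^n\E[h_{L_i}]+o(n).
\end{equation}
The law of $(x,y_j)$ does not depend on $j$. Let $L_{ij}$ be the same function of $(x,y_j)$ as $L_i$ is of $(x,y)$. By Lemma~\ref{lem:regular}(i), the array $(L_{ij})$ has at most $C_0$ distinct columns, so its entropy is $O_\eta(n)$. Split the rows of $\X\Y$ into $O(1)$ blocks of at most $r/2$ rows. A block of $b$ rows is uniform when the corresponding rows of $\X$ are fixed and linearly independent, and independence fails with probability at most $q^{-r/2}$. Thus the block has entropy at least $ebn-o(1)$. This entropy is at most that of the array $(L_{ij})$ plus the sum of $H((\X\Y)_{ij}\mid L_{ij})$ over the block. Hence
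\begin{equation*}
\sum_{i,j}\big(e-H((\X\Y)_{ij}\mid L_{ij})\big)=O_\eta(n).
\end{equation*}
By Pinsker's inequality, the law of $(\X\Y)_{ij}$ given $L_{ij}$ is within $O_\eta(n^{-1/2})$ of uniform, on average over $i$, $j$, and $L_{ij}$. The same holds for $\X'\Y'$. Now~\eqref{equ:est1} follows from Lemma~\ref{lem:test} by averaging over $j$.

The second estimate is
\begin{equation}\label{equ:est2}
\sum_{i=1}^n\E\sum_{c\notin L_i}|\varphi_i(cx_i)|=O(\eta n).
\end{equation}
Fix $c\in\R$, and let $E_i$ be the event that $cx_i\notin\mathcal{S}_i$ and $|\varphi_i(cx_i)|>\varepsilon^{1/4}$. It depends only on $(T,x_{\le i})$. Consider the law in which, given $(U,x_{<i})$, the variables $T$ and $x_i$ keep their conditional laws but are independent. Under it, $E_i$ has probability at most $\varepsilon^{1/2}$, by Markov's inequality and the definition of $\mathcal{S}_i$. Lemma~\ref{lem:gibbs}(ii) gives
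\begin{equation*}
\PP[E_i]\le2\eta\big(I(T;x_i\mid U,x_{<i})+1\big).
\end{equation*}
These mutual informations add up to at most $H(T\mid U)\le N$, and~\eqref{equ:est2} follows.

Apply Lemma~\ref{lem:gibbs}(i) to the laws of $y$ given $(T,x_{\le i})$ and given $(T,x_{<i})$, with $F=f_{L_i}(x_i*\cdot)$. By~\eqref{equ:fourier} and Lemma~\ref{lem:test},
\begin{equation*}
I(y;x_i\mid T,x_{<i})\ge\E\big[\log f_{L_i}(x_i*y)\big]-\E\log\Big(1+\sum_{c\notin L_i}|\varphi_i(cx_i)|\Big).
\end{equation*}
The left-hand sides add up to $H(y\mid T)-H(y\mid T,x)$. Moreover, $H(y\mid T)\le N-\E[\dim U]$ and $H(y\mid x)\le H(y\mid T,x)+H(T\mid x)$. Thus~\eqref{equ:est1}, \eqref{equ:est2}, and Lemma~\ref{lem:regular}(ii) give
\begin{equation}\label{equ:Hyx}
nH(y\mid x)\le nN-n^2h+\E[G]+O(\eta n^2).
\end{equation}
Each entry of $\X\Y$ is within $q^{-r}$ of uniform, so $H(\pt(\X\Y))\le n^2h+o(1)$. Since $H(\X,\Y)=nN$, the conditional independence of the two copies yields
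\begin{equation*}
2nN-n^2h-o(1)\le2nN-H(\pt(\X\Y))=H(x,y_1,\dots,y_n)\le nN-\Delta+nH(y\mid x).
\end{equation*}
Together with~\eqref{equ:Hyx}, this is the upper bound in~\eqref{equ:sandwich}.
\end{proof}

\subsection{A truncated second moment}

In this subsection only, $x_1,\dots,x_n,y_1,\dots,y_n$ are instead independent and uniform in $V$. Fix $h'>h$ and $\eta>0$ with $h'+\eta<2\lambda$. For $J\subseteq[n]$ and $v,w\in V$, put
\begin{equation*}
\mu_J(w):=\min\Big(p^{h'n},\ \prod_{i\in J}f(x_i*w)\Big),\qquad\widetilde\mu_J(v):=\frac1{|V|}\sum_{w\in V}\mu_J(w)\psi(\langle v,w\rangle),
\end{equation*}
and $\Spec(J):=\{v:|\widetilde\mu_J(v)|>n^{-3}\}$. Let $\mathcal{G}$ be the set of $x\in V^n$ for which $|\Spec(J)|\le p^{\eta n}$ for every $J\subseteq[n]$.

\begin{lemma}\label{lem:spectrum}
There is $\gamma_2>0$ such that, for large $n$, the complement of $\mathcal{G}$ has density at most $p^{-\gamma_2n^2}$ in $V^n$.
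\end{lemma}
\begin{proof}
Put $\zeta:=(2\lambda-h')/4$ and $s_0:=\lceil h'/\zeta\rceil$. Fix an integer $t\ge1$ with $1+q^{s_0+1}\theta^{t/s_0}\le p^{\eta/4}$, and let $b:=\lfloor\zeta n/(4te)\rfloor$. For large $n$ we have $e(r-2tb)\ge(h'/2+\zeta)n$. Fix $J$, and put $\Sigma:=\sum_v|\widetilde\mu_J(v)|^{2t}$. By orthogonality, $\Sigma$ is the mean of $\prod_{j=1}^{2t}\mu_J(w_j)$ over the tuples with
\begin{equation*}
w_1+\cdots+w_t=w_{t+1}+\cdots+w_{2t}.
\end{equation*}
So $\Sigma^b$ is a mean over $b$ independent tuples. We reveal them one at a time, each together with all the values $x_i*w_j$. We claim that the product belonging to a new tuple has conditional expectation $O_t(p^{\eta n/4})$.

Let $W\subseteq\F_q^r$ be the $\F_q$-span of the first components of all earlier vectors. Let $\mathcal{C}\subseteq\F_q^{2t}$ be the space of linear relations, modulo $W$, among the first components of the new vectors $w_1,\dots,w_{2t}$. Define $\mathcal{C}'$ in the same way from the second components. Both spaces contain $(1,\dots,1,-1,\dots,-1)$. The vectors $w_1,\dots,w_{2t-1}$ are independent and uniform, and all the spans involved have $\F_q$-dimension at most $2tb$. Hence the probability that $\mathcal{C}$ and $\mathcal{C}'$ have $\F_q$-dimensions $s+1$ and $s'+1$ is
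\begin{equation}\label{equ:relations}
O_t\big(q^{-(s+s')(r-2tb)}\big)=O_t\big(p^{-(s+s')(h'/2+\zeta)n}\big).
\end{equation}
By symmetry, we may assume that $s\le s'$.

Fix the new tuple and a set $\mathcal{D}\subseteq[2t]$. Bound $\mu_J(w_j)$ by $p^{h'n}$ for $j\in\mathcal{D}$, and by $\prod_{i\in J}f(x_i*w_j)$ for $j\notin\mathcal{D}$. Given the past, the $x_i$ are independent, and each component of $x_i$ is uniform subject to its known inner products with the earlier vectors. By~\eqref{equ:fourier}, the conditional expectation of $\prod_j\mu_J(w_j)$ is at most
\begin{equation}\label{equ:tuple}
p^{h'n|\mathcal{D}|}\Big(\sum_{a,a'}\ \prod_{j=1}^{2t}|\widehat f(a_j,a'_j)|\Big)^n,
\end{equation}
where $a\in\mathcal{C}$ and $a'\in\mathcal{C}'$ run over the vectors that vanish on $\mathcal{D}$. By~\eqref{equ:fhat}, only pairs with equal supports contribute.

If $s+s'\ge s_0$, choose $\mathcal{D}$ of size $s+1$ on which no nonzero vector of $\mathcal{C}$ vanishes. Then the sum in~\eqref{equ:tuple} equals $1$, and the product of~\eqref{equ:relations} and~\eqref{equ:tuple} is $O_t(p^{(h'-\zeta s_0)n})=O_t(1)$.

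If $s+s'<s_0$, let $\mathcal{C}_0$ be the $\F_q$-span of the vectors of $\mathcal{C}$ with at most $t/s_0$ nonzero coordinates. It has a basis of at most $s_0$ such vectors, so it is supported on at most $t$ coordinates. Thus $\mathcal{C}_0\neq\mathcal{C}$, and we can choose $\mathcal{D}$ of size at most $s$ on which no nonzero vector of $\mathcal{C}_0$ vanishes. The sum in~\eqref{equ:tuple} is then at most $1+q^{s_0+1}\theta^{t/s_0}$, and the product of~\eqref{equ:relations} and~\eqref{equ:tuple} is $O_t(p^{\eta n/4})$. Adding over $s,s'$ proves the claim.

Therefore $\E[\Sigma^b]\le p^{\eta nb/3}$ for large $n$. So $\Sigma\le p^{2\eta n/3}$, except with probability at most $p^{-\eta nb/3}$. Since $|\Spec(J)|\le n^{6t}\Sigma$, a union bound over the $2^n$ sets $J$ finishes the proof.
\end{proof}

Let $\mathcal{T}$ be the set of $n\times n$ patterns whose rows and columns are all typical. As before, $\X$ and $\Y$ are formed by the first components of the $x_i$ and of the $y_j$.

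\begin{lemma}\label{lem:second}
For independent and uniform $x_i,y_j$, we have
\begin{equation*}
\E\Big[\mathbbm{1}[x\in\mathcal{G}]\,\mathbbm{1}[\pt(\X\Y)\in\mathcal{T}]\prod_{i,j}f(x_i*y_j)\Big]\le1+o(1).
\end{equation*}
\end{lemma}
\begin{proof}
Put $J_0:=\varnothing$. We say that $i$ is \emph{skipped} if $cx_i\in\Spec(J_{i-1})$ for some unit $c$. In that case let $J_i:=J_{i-1}$, and otherwise let $J_i:=J_{i-1}\cup\{i\}$.

Suppose that $i$ is not skipped. As $f$ takes no values in $(0,1)$, we have $\mu_{J_i}(w)\le\mu_{J_{i-1}}(w)f(x_i*w)$. Then~\eqref{equ:fourier} and~\eqref{equ:fhat} give $\widetilde\mu_{J_i}(0)\le\widetilde\mu_{J_{i-1}}(0)+q^2n^{-3}$. Hence $\widetilde\mu_{J_n}(0)\le1+q^2n^{-2}$ for every $x$.

If $\pt(\X\Y)\in\mathcal{T}$, then the product of the $f(x_i*y_j)$ along any row, or along any part of a column, is at most $p^{h'n}$. Consequently,
\begin{equation*}
\mathbbm{1}[\pt(\X\Y)\in\mathcal{T}]\prod_{i,j}f(x_i*y_j)\le p^{h'n(n-|J_n|)}\prod_{j=1}^n\mu_{J_n}(y_j).
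\end{equation*}
Given $x$, the last product has mean at most $(1+q^2n^{-2})^n=1+o(1)$. Given $x_{<i}$, the probability that $i$ is skipped and $|\Spec(J_{i-1})|\le p^{\eta n}$ is at most $q^2p^{\eta n-N}$. For $x\in\mathcal{G}$, every skipped index is of this kind. Therefore
\begin{equation*}
\E\big[\mathbbm{1}[x\in\mathcal{G}]\,p^{h'n(n-|J_n|)}\big]\le\big(1+q^2p^{(h'+\eta)n-N}\big)^n=1+o(1),
\end{equation*}
because $h'+\eta<2\lambda$.
\end{proof}

\subsection{Conclusion}

We return to the coupling of Section~\ref{sec:coupling}. For a pattern $\mathbf{P}$, put
\begin{equation*}
Z(\mathbf{P}):=\frac{\PP[\pt(\X\Y)=\mathbf{P}]}{\beta(\mathbf{P})},\qquad\Phi(\mathbf{P}):=\mathbbm{1}[\mathbf{P}\in\mathcal{T}]\,\PP[x\in\mathcal{G}\mid\pt(\X\Y)=\mathbf{P}],
\end{equation*}
with $\Phi(\mathbf{P}):=0$ if $Z(\mathbf{P})=0$. Below, $Z$ and $\Phi$ are evaluated at $\B$.

The relative entropy of $x$ with respect to the uniform law is $\Delta$. So Lemmas~\ref{lem:gibbs}(ii), \ref{lem:Delta}, and~\ref{lem:spectrum} give $\PP[x\notin\mathcal{G}]\le(\Delta+1)/(\gamma_2n^2)\to0$. Also, every row and column of $\X\Y$ is within $q^{-r}$ of uniform, so $\PP[\pt(\X\Y)\in\mathcal{T}]\to1$. Thus $\E[\Phi Z]\to1$.

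Given that two independent factorizations both have pattern $\mathbf{P}$, their joint law is that of our coupling given $\mathbf{P}$. In this case $\prod_{i,j}f(x_i*y_j)=1/\beta(\mathbf{P})$, while the product vanishes if the two patterns differ. Hence $\E[\Phi Z^2]$ is exactly the expectation in Lemma~\ref{lem:second}. It follows that
\begin{equation*}
\E[\Phi(Z-1)^2]\le\E[\Phi Z^2]-2\E[\Phi Z]+1\le o(1).
\end{equation*}
Since $0\le\Phi\le1$ and $\E[Z]=1$, we obtain
\begin{equation*}
\TV(\pt(\X\Y),\B)=\E[\max(Z-1,0)]\le\E[\Phi(Z-1)^2]^{1/2}+\E[(1-\Phi)Z]\to0.
\end{equation*}
In view of Lemma~\ref{lem:XY}, this proves Theorem~\ref{thm:main}.

\section{Proof of Corollary~\ref{cor:minrank}}

Since $\pt(gu)=\pt(u)$, we have $h_{k,ag}=h_{k,a}$. The elements $ag^i$, for $0\le i<e/k$, form a basis of $\F_q$ over $\F_{p^k}$. So the traces $\Tr_k(ag^iu)$ are independent, and their mutual informations with $\pt(u)$ add up to at most $h$. Hence $h_{k,a}/k\le h/e$, and the maximum defining $\rho_\A(q)$ is attained at $k=e$.

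If $\rho_\A(q)<\rho\le1$, then Theorem~\ref{thm:main}(ii) shows that, with probability tending to $1$, the matrix $\B$ is the pattern of a matrix of rank $\lfloor\rho n\rfloor$. (If $\rho_\A(q)=1$, the required upper bound on the least rank is trivial.) If $\rho<\rho_\A(q)$, then $e(2\rho-\rho^2)<h$. There are at most $p^{(e(2\rho-\rho^2)+o(1))n^2}$ matrices of rank at most $\rho n$, while $-n^{-2}\log\beta(\B)\to h$ in probability. So the probability that $\B$ is the pattern of one of them tends to $0$, and the corollary is proved.

\begin{remark}
Theorem~\ref{thm:main} says nothing about $\rho=\rho_\A(q)$, and it concerns square matrices only. Lemmas~\ref{lem:spectrum} and~\ref{lem:second} need the entropy of a column and of a row of $\B$ to be smaller than $N$. For sufficiently elongated matrices this fails near the rank given by the counting bound, so that case appears to need a further idea.
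\end{remark}

\end{document}
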